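# A Dimension Dichotomy for Convex Ranking Losses with Binary Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The softmax cross entropy loss bounds Mean Reciprocal Rank and NDCG when relevance is binary, but a bound does not say how well the model that minimizes it will rank. We study this question for dual encoders with unrestricted embeddings. If $r$ dimensions suffice to rank a corpus of $N$ documents perfectly, how many does a loss need before minimizing it produces a good ranking?

For convex losses on lists of fixed length with a fixed number of relevant documents, and under mild symmetry and non-degeneracy conditions, we show that there are only two worst-case behaviors. If the loss is monotone in each score, $r+1$ dimensions suffice. Otherwise, for every $\varepsilon>0$ there are noise-free training sets with constant $r$ on which encoders of dimension $N^{1-\varepsilon}$ have asymptotically no smaller loss than constant scores. If the loss is also differentiable and strictly convex up to shifts, there are such training sets on which every near-minimizer ranks the relevant documents *last* in a $1-\varepsilon$ fraction of the lists.

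Softmax cross entropy is of the first kind with one relevant document per list and of the second kind with two. Every sufficiently small positive rate of random label noise turns every loss in the class into one of the second kind. The near-linear bound cannot be made linear for any fixed $r$.

## CCS CONCEPTS

• **Information systems → Learning to rank**; • **Theory of computation → Machine learning theory**.

## KEYWORDS

Softmax Cross Entropy; Convex Ranking Losses; Dual Encoders; Embedding Dimension; Label Noise

## 1 INTRODUCTION AND RELATED WORK

A retrieval system is judged by the order in which it returns documents. Metrics of that order, such as Mean Reciprocal Rank (MRR) and Normalized Discounted Cumulative Gain (NDCG), are piecewise constant in the scores, so training relies on surrogate losses. A common choice is the softmax cross entropy of ListNet [6]. Bruch, Wang, Bendersky and Najork [4] proved that with binary labels this loss bounds both metrics in log-scale, whether one document or several are relevant.

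Whether minimizing a loss optimizes a metric depends on the model. Consistency theory treats scoring functions that can take any value on any list [5, 18]. For linear functions of fixed features, Long and Servedio showed that a consistent convex loss may miss a perfect predictor [16], and that label noise defeats convex potential losses [15]. Dense retrieval lies between these settings. A dual encoder learns its own features, and if its networks are expressive enough, its only constraint is the embedding dimension. One might expect a few spare dimensions to absorb any mismatch between loss and metric.

Much of the theory of dual encoders concerns which rankings they can represent, and with what margin [2, 20]. The softmax bottleneck [21] concerns which probabilities they can represent. Kamath, Montasser and Srebro [14] define a loss-dependent dimension and bound it from below for the squared loss. Closest to our question, Bangachev et al. [2] show that the minimizers of the sigmoid loss are the separating embeddings, and find in experiments that InfoNCE needs many more dimensions. Gupta et al. [10] observe that the softmax makes relevant documents compete with one another, and propose a variant in which they do not.

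In this work we determine, for a broad class of convex losses defined in Section 2, which ones need extra dimensions in the worst case. Call a loss *monotone* if it never increases when a relevant score rises or an irrelevant score falls. A familiar scaling argument [2, 16] shows that a monotone loss needs at most one dimension more than a perfect ranker. Our main result is a converse: every other loss in the class can need $N^{1-\varepsilon}$ dimensions on a corpus of $N$ documents that is perfectly ranked in constant dimension. For smooth, strictly convex losses, including the softmax cross entropy with two relevant documents per list, every near-minimizer below that dimension can have MRR and NDCG within $\varepsilon$ of their lowest possible values.

The proof shows that low-rank scores of moderate size cannot locate a low-dimensional inner product precisely. This idea also underlies the separation of sign rank from discrepancy by Hatami, Hosseini and Lovett [11]. We need a version that holds at nearly full rank and uses only the $\ell_1$ norm of the scores, because a convex loss may grow only linearly. Orthogonality alone cannot give such a bound [17], so we use higher moments together with a reweighting argument of Cohen et al. [8].

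Section 2 sets up the problem. Section 3 states and proves the results. Section 4 discusses their consequences and limits, and Section 5 concludes.

## 2 BACKGROUND AND NOTATION

This section defines the models, the metrics and the class of losses. Throughout, the list length $n$ and the number $k$ of relevant documents per list are fixed, with $1\le k<n$. We write $[m]=\{1,\dots,m\}$, $\boldsymbol e_i$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector.

### 2.1 Learning-to-Rank with Dual Encoders

A *task* consists of $N$ documents, finitely many queries, a binary label for every query-document pair, and a weighted training set $\Psi$. The latter is a probability distribution over *lists* $(q,x_1,\dots,x_n)$. In a list the documents are distinct, $x_1,\dots,x_k$ are relevant to $q$, and the others are not. Fractions of lists are measured by $\Psi$.

An *encoder of dimension $D$* is a function $f(q,x)=\langle E(q),E'(x)\rangle$, where $E$ and $E'$ are arbitrary maps into $\mathbb R^D$. A task is *$r$-realizable* if some encoder of dimension $r$ scores, for each query, every relevant document in the corpus strictly above every irrelevant one.

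A loss is a function $\ell:\mathbb R^n\to[0,\infty)$ whose first $k$ arguments are the scores of the relevant documents. The empirical loss and the excess loss at dimension $D$ are

$$\mathcal L(f)=\mathbb E_\Psi\,\ell\big(f(q,x_1),\dots,f(q,x_n)\big),\qquad \mathcal E_D(f)=\mathcal L(f)-\inf_{f'}\mathcal L(f'),$$

where $f'$ ranges over encoders of dimension $D$.

### 2.2 Ranking Metrics

A score vector $\boldsymbol v\in\mathbb R^n$ is *perfect* if $\min_{i\le k}v_i>\max_{i>k}v_i$. It is *reversed* if $-\boldsymbol v$ is perfect. If the relevant documents have ranks $\pi_1<\dots<\pi_k$, then

$$\mathrm{RR}=\frac1{\pi_1},\qquad \mathrm{NDCG}=\frac{\sum_{i\le k}1/\log_2(1+\pi_i)}{\sum_{i\le k}1/\log_2(1+i)}.$$

Both metrics equal 1 on a perfect vector and take their smallest values on a reversed one. Let $\operatorname{err}(f)$ be the fraction of lists on which $f$ is not perfect. MRR and mean NDCG are at least $1-\operatorname{err}(f)$.

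### 2.3 Convex Ranking Losses

Write $\ell_{\min}=\inf\ell$. We call a convex loss *admissible* if it satisfies three conditions.

1. It is unchanged by permuting the relevant scores, or the irrelevant scores, among themselves.
2. There is $\Delta>0$ such that $\ell(\boldsymbol v)\ge\ell_{\min}+\Delta$ whenever $\boldsymbol v$ is not perfect.
3. Either it is *shift-invariant*, meaning $\ell(\boldsymbol v+\alpha\mathbf 1)=\ell(\boldsymbol v)$ for all $\boldsymbol v$ and $\alpha$, or $\ell(\alpha\mathbf 1)\to\infty$ as $|\alpha|\to\infty$.

The second condition says that the loss works on a single list with free scores. The third excludes only losses that reward a common drift of all scores in one direction.

Put $\Lambda=\mathbb R\mathbf 1$ if $\ell$ is shift-invariant and $\Lambda=\{0\}$ otherwise. Let $\|\boldsymbol v\|_\Lambda$ be the Euclidean distance from $\boldsymbol v$ to $\Lambda$. Let $\alpha_0$ minimize $\ell(\alpha\mathbf 1)$, and put $\ell_0=\ell(\alpha_0\mathbf 1)$. This is the best loss of constant scores, and $\ell_0\ge\ell_{\min}+\Delta$.

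An admissible loss is *monotone* if it is nonincreasing in $v_1,\dots,v_k$ and nondecreasing in $v_{k+1},\dots,v_n$. It is *regular* if it is differentiable and is strictly convex along every direction outside $\Lambda$.

The softmax cross entropy is

$$\ell_{\rm CE}(\boldsymbol v)=\log\sum_{i=1}^n e^{v_i}-\frac1k\sum_{i=1}^k v_i.\tag{1}$$

It equals $\log k$ plus the KL divergence between the uniform distribution on $[k]$ and the softmax of $\boldsymbol v$. If $\boldsymbol v$ is not perfect, these distributions are at $\ell_1$ distance at least $1/k$. Pinsker's inequality therefore gives the second condition with $\Delta=1/(2k^2)$. The loss is shift-invariant, admissible and regular. It is monotone for $k=1$. For $k\ge2$ it is not, since $\ell_{\rm CE}(t\boldsymbol e_1)\ge(1-1/k)t$.

## 3 ANALYSIS

We first treat monotone losses. We then construct a family of tasks that defeats all other admissible losses, and apply it to label noise. Last, we prove an upper bound on the dimension.

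We use two standard facts about a finite convex function $F$ [19, Section 8]. First, for each vector $\boldsymbol d$, either $F(t\boldsymbol d)\to\infty$ as $t\to\infty$, or $t\mapsto F(\boldsymbol v+t\boldsymbol d)$ is nonincreasing for every $\boldsymbol v$. In the latter case $\boldsymbol d$ is a *recession direction*. Second, if $F\ge0$ is invariant under translation by $\Lambda$ and has no recession direction outside $\Lambda$, then

$$\|\boldsymbol v\|_\Lambda\le C\,(1+F(\boldsymbol v))\quad\text{for all }\boldsymbol v.\tag{2}$$

We then call $F$ *coercive*. The constant $C$ may change from line to line. It never depends on the corpus size or the encoder, and $o(1)$ terms are uniform over encoders as $N\to\infty$.

**Theorem 1.** *Let $\ell$ be admissible and monotone. On every $r$-realizable task, every encoder $f$ of dimension $D\ge r+1$ satisfies $\operatorname{err}(f)\le\mathcal E_D(f)/\Delta$.*

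*Proof.* Let $f^*$ realize the task, and choose $\theta_q$ strictly between its relevant and irrelevant scores for query $q$. The encoder $t(f^*(q,x)-\theta_q)$ has dimension $r+1$. As $t\to\infty$, its relevant scores tend to $+\infty$ and its irrelevant scores to $-\infty$. By monotonicity, its loss is eventually at most $\ell(\boldsymbol v)$ for any given $\boldsymbol v$. Hence the infimum of $\mathcal L$ at dimension $D$ is $\ell_{\min}$. Admissibility gives

$$\mathcal L(f)\ge\ell_{\min}+\Delta\operatorname{err}(f),\tag{3}$$

and the claim follows. □

For the converse we need three properties of the loss. The last one says that a non-monotone loss restrains some score from both sides.

**Lemma 1.** *Let $\ell$ be admissible.*

*(a) Every recession direction $\boldsymbol d$ of $\ell$ satisfies $\min_{i\le k}d_i\ge\max_{i>k}d_i$.*

*(b) For some $\mu>0$, the vector $\boldsymbol g^\circ$ with first $k$ entries $-\mu/k$ and other entries $\mu/(n-k)$ is a subgradient at $\alpha_0\mathbf 1$. Thus $\ell(\boldsymbol v)\ge\ell_0+\langle\boldsymbol g^\circ,\boldsymbol v\rangle$ for all $\boldsymbol v$.*

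*(c) If $\ell$ is not monotone, there is a position $i^*$ such that, for all $\boldsymbol v$ and all real $t$,*

$$|t|\le C\big(1+\ell(\boldsymbol v+t\boldsymbol e_{i^*})+\|\boldsymbol v\|_\Lambda\big).\tag{4}$$

*Proof.* Fix $\boldsymbol v^*$ with $\ell(\boldsymbol v^*)<\ell_{\min}+\Delta$.

(a) For $t\ge0$, the vector $\boldsymbol v^*+t\boldsymbol d$ has no larger loss, so it is perfect. Divide by $t$ and let $t\to\infty$.

(b) Since $\alpha_0$ minimizes $\ell(\alpha\mathbf 1)$, some subgradient at $\alpha_0\mathbf 1$ is orthogonal to $\mathbf 1$. Averaging it over the symmetries of $\ell$ gives the stated form for some real $\mu$. As $\boldsymbol v^*$ is perfect and $\ell(\boldsymbol v^*)<\ell_0$, we must have $\mu>0$.

(c) By (a), neither $-\boldsymbol e_i$ for $i\le k$ nor $\boldsymbol e_i$ for $i>k$ is a recession direction. Monotonicity says exactly that all their opposites are. So there is $i^*$ with $\ell(t\boldsymbol e_{i^*})\to\infty$ as $t\to\pm\infty$. Subgradients $\boldsymbol g^\pm$ taken far out on this line satisfy $g^+_{i^*}>0>g^-_{i^*}$, and they are orthogonal to $\Lambda$. Hence

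$$\ell(\boldsymbol v+t\boldsymbol e_{i^*})\ge t\,g^\pm_{i^*}-C\|\boldsymbol v\|_\Lambda-C.$$

Choosing the sign to match that of $t$ gives Equation (4). □

**The queries.** Fix $\varepsilon\in(0,1)$ and put

$$\kappa=\lceil7/\varepsilon\rceil,\quad p=2\kappa+4,\quad d=(10\kappa+1)p,\quad r_\varepsilon=(d+1)^2+1=O(\varepsilon^{-4}).$$

Let $M$ be a large integer and $K=M^\kappa$. Choose $\boldsymbol u_1,\dots,\boldsymbol u_K\in\mathbb R^d$ of norm at most $\log M$, such that each is at distance at least $M^{-1/10}$ from the span of any $p-1$ others.

Independent standard Gaussian vectors have these properties with probability tending to 1. The norm condition follows from Gaussian tails. Each of the at most $K^p$ distance conditions fails with probability at most $M^{-(d-p+1)/10}=K^{-p}M^{-1/10}$.

With these vectors fixed, draw a standard Gaussian $\boldsymbol a\in\mathbb R^d$ and define

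$$h(j)=M/2+M^{9/10}\langle\boldsymbol a,\boldsymbol u_j\rangle,\qquad H(j)=\lfloor h(j)\rfloor\qquad(j\in[K]).$$

With probability tending to 1, every $h(j)$ is a non-integer in $(M/4,3M/4)$. A random *query* is the vector $H$ conditioned on this event. There are finitely many queries. We think of $j$ as a column of the grid $[K]\times[M]$, and of $H(j)$ as a height in that column.

The next two lemmas show that a low-dimensional space of functions on this grid can hardly distinguish the heights near $H(j)$ from one another. The first is a block form of the reweighting lemma of [8].

**Lemma 2.** *Let $V$ be a subspace of $\mathbb R^{[K]\times[M]}$ and let $\nu>0$. There is $\boldsymbol\lambda\in[0,1]^K$, with at most $(\dim V)/\nu$ entries different from 1, such that for all $s\in V$ and all $j$,*

$$\lambda_j^2\sum_z s(j,z)^2\le\nu\sum_{j',z}\lambda_{j'}^2\,s(j',z)^2.$$

*Proof.* In a basis of $V$, let $B_j$ be the matrix of the quadratic form $\sum_z s(j,z)^2$. For $\delta>0$ put $A=\delta I+\sum_je^{\theta_j}B_j$, and minimize $\log\det A-\nu\sum_j\theta_j$ over $\boldsymbol\theta\le0$. The objective is at least $(\dim V)\log\delta+\nu\|\boldsymbol\theta\|_1$, so a minimizer exists.

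At a minimizer, $\operatorname{tr}(e^{\theta_j}B_jA^{-1})\le\nu$, with equality whenever $\theta_j<0$. These traces sum to at most $\dim V$, so at most $(\dim V)/\nu$ of the $\theta_j$ are negative. The trace bound also gives $e^{\theta_j}B_j\preceq\nu A$. Take $\boldsymbol\lambda$ to be a limit point of $(e^{\theta_j/2})_j$ as $\delta\to0$. □

**Lemma 3.** *Let $V\subseteq\mathbb R^{[K]\times[M]}$ be a subspace of dimension at most $M^{\kappa-6}$. There is $\boldsymbol\lambda\in[0,1]^K$, with at most $K/M$ entries different from 1, that has the following property. For every finitely supported $\varphi:\mathbb Z\to\mathbb R$ with sum zero, a random query $H$ satisfies, with probability at least $1-C/M$,*

$$\Big|\sum_{j,z}\lambda_j\,\varphi(z-H(j))\,s(j,z)\Big|\le CM^{-3/2}\sum_{j,z}\lambda_j\,|s(j,z)|\quad\text{for all }s\in V.\tag{5}$$

*Here $C$ depends only on $\varphi$ and $\kappa$.*

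*Proof.* It suffices to work with the unconditioned Gaussian $\boldsymbol a$, since the conditioning at most doubles probabilities.

Apply Lemma 2 with $\nu=M^{-5}$. Write $\tilde s(j,z)=\lambda_js(j,z)$, and let $\Pi$ be the orthogonal projection onto $\{\tilde s:s\in V\}$. A row $\boldsymbol y$ of $\Pi$ lies in this space, and its diagonal entry equals $\|\boldsymbol y\|_2^2$. Lemma 2 gives $\|\boldsymbol y\|_2^4\le\nu\|\boldsymbol y\|_2^2$, so

$$\|\boldsymbol y\|_2^2\le M^{-5}.\tag{6}$$

Write $\varphi(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\varphi(\xi)e^{\mathrm i\xi z}\,d\xi$. Let $\varphi_{\rm lo}$ be the contribution of $|\xi|\le M^{-3/4}$, and let $\varphi_{\rm hi}=\varphi-\varphi_{\rm lo}$. Both are real. The zero sum gives $|\hat\varphi(\xi)|\le C|\xi|$. Hence $|\varphi_{\rm lo}|\le CM^{-3/2}$ and $|\varphi_{\rm hi}|\le C$ everywhere. In particular, $\varphi_{\rm lo}$ satisfies Equation (5) for every $H$.

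Put $W(j,z)=\varphi_{\rm hi}(z-H(j))$. Since $|\langle W,\tilde s\rangle|\le\|\Pi W\|_\infty\|\tilde s\|_1$, it remains to prove that $\|\Pi W\|_\infty\le M^{-3/2}$ with probability at least $1-C/M$.

First let $h$ be a real Gaussian with any mean and with standard deviation $\sigma\ge M^{4/5}$. The function $y\mapsto\Pr(y\le h<y+1)$ is a Gaussian density convolved with the indicator of a unit interval. Its Fourier transform therefore has modulus at most $e^{-\sigma^2\xi^2/2}$. By Poisson summation, for $|\xi|\le\pi$,

$$\big|\mathbb E\,e^{-\mathrm i\xi\lfloor h\rfloor}\big|\le\sum_{m\in\mathbb Z}e^{-\sigma^2(\xi+2\pi m)^2/2}\le4e^{-\sigma^2\xi^2/2}.$$

Integrating over $M^{-3/4}<|\xi|\le\pi$ yields

$$\big|\mathbb E\,\varphi_{\rm hi}(z-\lfloor h\rfloor)\big|\le C\exp(-M^{1/10}/2)\quad\text{for every }z.\tag{7}$$

Now fix a row $\boldsymbol y$ of $\Pi$, and write $\langle\boldsymbol y,W\rangle=\sum_jX_j$, where $X_j=\sum_zy(j,z)W(j,z)$ depends only on $H(j)$. Put $m_j=\sum_z|y(j,z)|$ and $S=\sum_jm_j^2$. Then $|X_j|\le Cm_j$. By Cauchy–Schwarz and Equation (6), $S\le M^{-4}$.

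Expand $\mathbb E(\sum_jX_j)^p$ as a sum over $p$-tuples of columns. There are two kinds of tuple.

- *Some column $j$ occurs exactly once.* Condition on the projection of $\boldsymbol a$ onto the span of the vectors $\boldsymbol u_{j'}$ of the other columns in the tuple. This fixes the other factors and leaves $h(j)$ Gaussian with standard deviation at least $M^{9/10}M^{-1/10}=M^{4/5}$. By Equation (7), these tuples contribute at most
$$Ce^{-M^{1/10}/2}\Big(\sum_jm_j\Big)^p\le Ce^{-M^{1/10}/2}K^{p/2}S^{p/2}\le CS^{p/2}.$$

- *Every column that occurs does so at least twice.* Group these tuples by the partition of $[p]$ that they induce. A block of size $b\ge2$ contributes a factor at most $C\sum_jm_j^b\le CS^{b/2}$. There are at most $p^p$ partitions, so the total is at most $CS^{p/2}$.

Thus $\mathbb E\langle\boldsymbol y,W\rangle^p\le CM^{-2p}$. As $p$ is even, Markov's inequality gives

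$$\Pr\big(|\langle\boldsymbol y,W\rangle|>M^{-3/2}\big)\le CM^{-p/2}=CM^{-\kappa-2}.$$

A union bound over the $M^{\kappa+1}$ rows finishes the proof. □

**The tasks.** Let $\ell$ be admissible and not monotone, with $i^*$ as in Lemma 1. Fix an integer $P\ge1$ and positive weights $w_c$ that sum to 1. They are indexed by *colors* $c\in\{0,\dots,P-1\}$, which we add modulo $P$.

Given a large $N$, let $M$ be the largest integer with $PM^{\kappa+1}\le N$. Since $\varepsilon(\kappa+1)>7$, for large $N$ we have

$$PN^{1-\varepsilon}\le M^{\kappa-6}.\tag{8}$$

The documents are the triples $(j,z,c)$ with $j\in[K]$, $z\in[M]$ and $c$ a color. We pad the corpus to size $N$ with copies that appear in no list.

For query $H$, document $(j,z,c)$ is relevant if $1\le z-H(j)\le k$ and irrelevant if $k<z-H(j)\le n$. All other documents are called *outer*. They are relevant if $i^*\le k$ and irrelevant if $i^*>k$.

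To draw a list, choose independently a query $H$, a uniform column $j$, and a color $c$ with probability $w_c$. Put $\omega=M^{-1/4}$.

- With probability $1-\omega$, output the *main list*. Its position $i$ holds $(j,H(j)+i,c)$ for $i\le k$, and $(j,H(j)+i,c+1)$ for $i>k$.
- With probability $\omega$, output a *link list*. This is the main list with position $i^*$ replaced by a uniform outer document of column $j$, of any color.

This task is $(r_\varepsilon-1)$-realizable. Indeed, the documents labeled differently from the outer ones are those with $i_1\le z-H(j)\le i_2$, for fixed integers $i_1,i_2$. For each query, fix a vector $\boldsymbol a$ in the conditioning event that produces it. The condition then reads $i_1-1<z-h(j)<i_2$, and $z-h(j)$ is never an endpoint. If $m$ is the midpoint of this interval, one of the two functions $\pm(z-h(j)-m)^2$ separates the labels strictly. Since

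$$z-h(j)-m=\big\langle(1,-M^{9/10}\boldsymbol a),\ (z-M/2-m,\ \boldsymbol u_j)\big\rangle,$$

that function is an encoder of dimension $(d+1)^2$.

Each color is relevant in one main list of a column and irrelevant in one. The next lemma shows that an encoder gains almost nothing by trying to tell these two roles apart.

**Lemma 4.** *Let $\beta_c\in\mathbb R$ and $\boldsymbol g_c\in\mathbb R^n$ be independent of $N$. Suppose that each function $\Gamma_c(\boldsymbol v)=\ell(\boldsymbol v)-\beta_c-\langle\boldsymbol g_c,\boldsymbol v\rangle$ is nonnegative and coercive, and that for every $c$,*

$$w_c\sum_{i\le k}g_{c,i}+w_{c-1}\sum_{i>k}g_{c-1,i}=0.\tag{9}$$

*Put $B=\sum_cw_c\beta_c$. Then every encoder $f$ of dimension at most $N^{1-\varepsilon}$ satisfies*

$$\mathcal L(f)\ge B+\tfrac12\,\mathbb E_{H,j,c}\min\{\Gamma_c(\boldsymbol v_{j,c}),1\}-o(1),\tag{10}$$

*where $\boldsymbol v_{j,c}$ is the score vector of $f$ on the main list of $(H,j,c)$.*

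*Proof.* For a query $H$, define the centered scores

$$s_c(j,z)=f(H,(j,z,c))-\frac1M\sum_{z'}f(H,(j,z',c)).$$

As $H$ and $c$ vary, these functions lie in one space $V$, spanned by the centered coordinates of the document embedding restricted to each color. Its dimension is at most $PN^{1-\varepsilon}$. By Equation (8), Lemma 3 applies and provides $\boldsymbol\lambda$.

Let $\varphi_c(i)$ equal $w_cg_{c,i}$ for $1\le i\le k$, equal $w_{c-1}g_{c-1,i}$ for $k<i\le n$, and vanish elsewhere. By Equation (9), each $\varphi_c$ has sum zero. Call $H$ *good* if Equation (5) holds for all $P$ of these functions. A query is good with probability at least $1-C/M$.

Fix a good $H$. In column $j$, let $T_j$ be the mean loss of the link lists, and let $G_j=\sum_cw_c\Gamma_c(\boldsymbol v_{j,c})$. The mean loss of the main lists is

$$\sum_cw_c\ell(\boldsymbol v_{j,c})=B+G_j+R_j,\qquad R_j=\sum_{c,z}\varphi_c(z-H(j))\,s_c(j,z).\tag{11}$$

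Centering does not affect $R_j$, because each $\varphi_c$ has sum zero.

We next bound the spread of the scores in column $j$. By Equation (2), $\|\boldsymbol v_{j,c}\|_\Lambda\le C(1+G_j)$. So any two scores in one main list differ by at most $C(1+G_j)$. By Equation (4), for each $c$ the scores of the outer documents differ from $(\boldsymbol v_{j,c})_{i^*}$ by at most $C(1+G_j+T_j)$ on average. The outer documents are the same for all $c$. The triangle inequality therefore puts all the numbers $(\boldsymbol v_{j,c})_{i^*}$ within $C(1+G_j+T_j)$ of one another.

Every document in the column is outer or lies in a main list. Hence the mean absolute deviation of the column's scores from $(\boldsymbol v_{j,0})_{i^*}$ is at most $C(1+G_j+T_j)$. Centering each color at its mean at most doubles this, so

$$\sum_{c,z}|s_c(j,z)|\le CM(1+G_j+T_j).$$

Combining this with Equation (5) gives

$$\Big|\sum_j\lambda_jR_j\Big|\le CM^{-1/2}\sum_j\lambda_j(1+G_j+T_j).\tag{12}$$

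Losses are nonnegative and $0\le\lambda_j\le1$. By Equations (11) and (12), the loss on query $H$ is therefore at least

$$\frac1K\sum_j\lambda_j\Big[(1-\omega)B-CM^{-1/2}+(1-\omega-CM^{-1/2})G_j+(\omega-CM^{-1/2})T_j\Big].$$

For large $M$, the coefficient of $T_j$ is nonnegative and that of $G_j$ is at least $1/2$. All but a $1/M$ fraction of the $\lambda_j$ equal 1. So this expression is at least

$$B+\frac1{2K}\sum_{j:\lambda_j=1}G_j-o(1).$$

Finally, average over $H$, bounding the loss of queries that are not good by zero. The omitted pairs $(H,j)$ have probability $o(1)$, so they contribute $o(1)$ to the truncated expectation in Equation (10). □

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $\ell$ be admissible and not monotone, and let $\varepsilon\in(0,1)$. For all large $N$ there is an $r_\varepsilon$-realizable task with $N$ documents on which every encoder of dimension at most $N^{1-\varepsilon}$ has*

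$$\mathcal L(f)\ge\ell_0-o(1).$$

*Moreover, for every $D$ with $r_\varepsilon\le D\le N^{1-\varepsilon}$, some encoder of dimension $D$ has $\mathcal E_D(f)=o(1)$ and reverses every list.*

*Proof.* Use the task with $P=1$. By Lemma 1(b), the function $F(\boldsymbol v)=\ell(\boldsymbol v)-\ell_0-\langle\boldsymbol g^\circ,\boldsymbol v\rangle$ is nonnegative. Fix $\delta\in(0,1)$, and put $\beta_0=(1-\delta)\ell_0$ and $\boldsymbol g_0=(1-\delta)\boldsymbol g^\circ$. Equation (9) holds, and

$$\Gamma_0=(1-\delta)F+\delta\ell\ge0.$$

To check coercivity, let $\boldsymbol d$ be a recession direction of $\Gamma_0$. Both $F(t\boldsymbol d)$ and $\ell(t\boldsymbol d)$ are then bounded for $t\ge0$. So $\boldsymbol d$ is a recession direction of $\ell$, and $\langle\boldsymbol g^\circ,\boldsymbol d\rangle=0$. The latter says that the relevant and irrelevant entries of $\boldsymbol d$ have the same mean. By Lemma 1(a), $\boldsymbol d$ is constant, and the third admissibility condition gives $\boldsymbol d\in\Lambda$.

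Lemma 4 now gives $\mathcal L(f)\ge(1-\delta)\ell_0-o(1)$. The task does not depend on $\delta$, so the first claim follows.

For the second claim, let $f^*$ be the separating encoder of dimension $r_\varepsilon-1$. For $t>0$, the encoder $\alpha_0-tf^*$ has dimension $r_\varepsilon$ and reverses every list. Its loss tends to $\ell_0$ as $t\to0$. □

Theorem 2 rules out any nontrivial guarantee in terms of excess loss that is uniform in $N$ at these dimensions. It leaves open that the exact minimizers rank well. For regular losses we exclude this too, by making the loss strictly prefer the wrong order.

**Theorem 3.** *Let $\ell$ be admissible, regular and not monotone, and let $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for all large $N$, some $r_\varepsilon$-realizable task with $N$ documents has the following property. For every $1\le D\le N^{1-\varepsilon}$, every encoder of dimension $D$ with $\mathcal E_D(f)\le\delta$ reverses at least a $1-\varepsilon$ fraction of the lists.*

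*Proof.* Take $P=\lceil6/\varepsilon\rceil$. We give color $c$ the score $b_c=\alpha+\rho c$, for $0\le c<P$, and choose $\alpha$, $\rho>0$ and the weights so that these scores are nearly optimal.

Let $\boldsymbol v_c^\circ$ have first $k$ entries $b_c$ and other entries $b_{c+1}$, with indices modulo $P$. For $\rho>0$ it is reversed unless $c=P-1$. Put

$$\boldsymbol g_c=\nabla\ell(\boldsymbol v^\circ_c),\qquad \mu_c=-\sum_{i\le k}g_{c,i},\qquad \mu'_c=\sum_{i>k}g_{c,i}.$$

Equation (9) becomes $w_c\mu_c=w_{c-1}\mu'_{c-1}$.

At $(\alpha,\rho)=(\alpha_0,0)$, Lemma 1(b) gives $\mu_c=\mu_c'=\mu>0$. A differentiable convex function has a continuous gradient. So there is $\zeta>0$ such that all $\mu_c$ and $\mu'_c$ are within a factor $2^{1/(2P)}$ of $\mu$ whenever $|\alpha-\alpha_0|\le\zeta$ and $0\le\rho\le\zeta$. In this region, Equation (9) has a positive solution as soon as

$$\prod_c\mu'_c=\prod_c\mu_c.\tag{13}$$

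If $\ell$ is shift-invariant, then $\mu_c=\mu'_c$, and we take $\alpha=\alpha_0$ and $\rho=\zeta$.

Otherwise, $\alpha\mapsto\ell(\alpha\mathbf 1)$ is strictly convex. At $\rho=0$ its derivative is $\mu'_c-\mu_c$, which has the sign of $\alpha-\alpha_0$. The difference of the two sides of Equation (13) thus has opposite signs at $\alpha=\alpha_0\pm\zeta$. This remains true for a small $\rho>0$, and the intermediate value theorem supplies $\alpha$.

In both cases, consecutive weights are within a factor $2^{1/P}$ of each other. After normalization, every $w_c$ is therefore at most $2/P$. We use the task with these weights.

Set $\beta_c=\ell(\boldsymbol v_c^\circ)-\langle\boldsymbol g_c,\boldsymbol v_c^\circ\rangle$. By regularity, $\Gamma_c$ is nonnegative and vanishes exactly on $\boldsymbol v_c^\circ+\Lambda$, so it is coercive. The vectors that are not reversed form a closed set that is invariant under $\Lambda$. For $c\ne P-1$, this set misses the zeros of $\Gamma_c$. Hence there is $\gamma\in(0,1]$, independent of $N$, with

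$$\Gamma_c(\boldsymbol v)\ge\gamma\quad\text{whenever }c\ne P-1\text{ and }\boldsymbol v\text{ is not reversed}.\tag{14}$$

Multiplying Equation (9) by $b_c$ and summing gives $\sum_cw_c\langle\boldsymbol g_c,\boldsymbol v_c^\circ\rangle=0$. Thus $B=\sum_cw_c\ell(\boldsymbol v^\circ_c)$. The one-dimensional encoder that scores $(j,z,c)$ by $b_c$ has mean loss $B$ on main lists and bounded loss on link lists. Its total loss is $B+o(1)$.

An encoder with $\mathcal E_D(f)\le\delta$ therefore has $\mathcal L(f)\le B+\delta+o(1)$. By Equations (10) and (14), the fraction of lists that it does not reverse is at most

$$\omega+\frac2P+\frac{2\delta+o(1)}\gamma.$$

With $\delta=\gamma\varepsilon/6$, this is below $\varepsilon$ for large $N$. □

**Corollary 1.** *Consider the softmax cross entropy. If $k=1$, then on every $r$-realizable task, an encoder of dimension $D\ge r+1$ has MRR and mean NDCG at least $1-2\mathcal E_D(f)$.*

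*If $2\le k<n$, then on the tasks of Theorem 3 both metrics can equal 1 in dimension $r_\varepsilon$. Yet every encoder of dimension $1\le D\le N^{1-\varepsilon}$ with $\mathcal E_D(f)\le\delta$ has*

$$\mathrm{MRR}\le\frac1{n-k+1}+\varepsilon,$$

*and its mean NDCG is within $\varepsilon$ of the smallest possible value.*

*Proof.* Apply Theorems 1 and 3 with the properties of $\ell_{\rm CE}$ from Section 2.3. □

We now turn to label noise. Suppose that with probability $\eta$ the labels of a training list are shuffled uniformly at random. The expected loss of a list is then

$$\ell_\eta(\boldsymbol v)=(1-\eta)\,\ell(\boldsymbol v)+\eta\,\mathbb E_\sigma\,\ell(v_{\sigma(1)},\dots,v_{\sigma(n)}),$$

where $\sigma$ is a uniform permutation. Rankings are still evaluated on the true labels.

**Corollary 2.** *For every admissible $\ell$ there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$, the loss $\ell_\eta$ is admissible and not monotone. Theorem 2 therefore applies to $\ell_\eta$, and so does Theorem 3 if $\ell$ is regular.*

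*Proof.* Convexity, regularity, and the first and third admissibility conditions pass from $\ell$ to $\ell_\eta$. If $\boldsymbol v$ is not perfect, then $\ell_\eta(\boldsymbol v)\ge\ell_{\min}+(1-\eta)\Delta$. Fix $\boldsymbol v^*$ with $\ell(\boldsymbol v^*)<\ell_{\min}+\Delta/4$. For sufficiently small $\eta<1/2$ we have $\ell_\eta(\boldsymbol v^*)<\ell_{\min}+\Delta/2$, which gives the second condition.

Finally, $\ell_\eta(t\boldsymbol e_1)\ge(\eta/n)\,\ell(t\boldsymbol e_n)$. By Lemma 1(a) this tends to infinity with $t$, so $\ell_\eta$ is not monotone. □

Our last result shows that $N^{1-\varepsilon}$ cannot be replaced by a linear function of $N$, and that $r_\varepsilon$ must grow at least like $1/\varepsilon$. It combines low-crossing orders with random projection, two tools used for sign rank in [1, 3].

**Theorem 4.** *Let $\ell$ be admissible, $r\ge2$ and $\delta>0$. There is a constant $C$ such that, on every $r$-realizable task with $N$ documents, every encoder of dimension $D\ge CN^{1-1/r}\log^3N$ satisfies*

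$$\operatorname{err}(f)\le(\mathcal E_D(f)+\delta)/\Delta.$$

*Proof.* The relevant set of each query is cut out by a halfspace from $N$ points in $\mathbb R^r$. There are at most $(N+1)^{r+1}$ such sets. By the theorem of Chazelle and Welzl [7], the points can be ordered so that every halfspace separates $O(N^{1-1/r})$ consecutive pairs. Each relevant set is then a disjoint union of $O(N^{1-1/r}\log N)$ dyadic intervals of this order.

Represent a query by the indicator vector of these intervals. Represent a document by the indicator vector of the $O(\log N)$ dyadic intervals that contain it. Their inner product is the label, and the product of their squared norms is $O(N^{1-1/r}\log^2N)$.

By the Johnson–Lindenstrauss lemma [12], any $T$ vectors can be mapped into $O(\tau^{-2}\log T)$ dimensions so that each inner product changes by at most $\tau$ times the product of the norms. Hence, for any fixed $\zeta>0$, some encoder $\tilde f$ of dimension $O(N^{1-1/r}\log^3N)$ is within $\zeta$ of every label.

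By symmetry and convexity, there are $a,b$ with $\ell(a,\dots,a,b,\dots,b)\le\ell_{\min}+\delta/2$, where $a$ fills the first $k$ positions. By continuity, $b+(a-b)\tilde f$ has loss at most $\ell_{\min}+\delta$ when $\zeta$ is small enough. Equation (3) completes the proof. □

## 4 DISCUSSION

The bounds of Bruch et al. [4] have the same form for one relevant document and for several. Corollary 1 shows that minimizing them can have opposite effects in the two cases. With two relevant documents, the loss also asks that their scores be close, which neither metric requires. In our construction, the link lists carry a vanishing share of the training weight, yet this demand is enough to exclude every low-dimensional encoder that ranks well.

Table 1 classifies some common losses. In each case, monotonicity can be read from the formula.

**Table 1: Worst-case behavior of admissible losses without label noise.**

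| Loss | Monotone | Result |
|---|---|---|
| Softmax cross entropy, $k=1$ | Yes | Theorem 1 |
| Logistic or hinge on relevant-irrelevant pairs | Yes | Theorem 1 |
| Pointwise logistic (sigmoid) | Yes | Theorem 1 |
| Decoupled softmax [10] | Yes | Theorem 1 |
| Softmax cross entropy, $k\ge2$ | No | Theorems 2 and 3 |
| Softmax cross entropy with label smoothing | No | Theorems 2 and 3 |
| Squared error | No | Theorems 2 and 3 |
| Absolute error | No | Theorem 2 |

With clean labels, the failure is avoided by using one relevant document per list, as in [13], or by using a monotone loss such as the decoupled softmax $\sum_{i\le k}\log(1+\sum_{j>k}e^{v_j-v_i})$. By Corollary 2, neither remedy survives a small rate of label noise in the worst case.

Giving up convexity does help. Take $0<\delta<\Delta$ and $a,b$ as in the proof of Theorem 4, so that $a>b$. Before computing the loss, pass every score through a strictly increasing function with limits $b$ and $a$. Such transformations have been proposed for the softmax bottleneck [9], and they do not change any ranking. The scaled encoders from the proof of Theorem 1 now have limiting loss at most $\ell_{\min}+\delta$. So the guarantee of Theorem 4 holds for the transformed loss as soon as $D\ge r+1$. This applies to every admissible loss, including the noisy losses of Corollary 2.

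The lower bounds are asymptotic and concern the worst case. The constant $r_\varepsilon$ is large, the candidate lists are designed, and the number of queries may far exceed the number of documents. Each query also has many relevant documents in the corpus, although only $k$ appear in any list. This last feature is unavoidable. If no query has more than $m$ relevant documents, the proof of Theorem 4, with singletons in place of intervals, needs only $O(m^2\log N)$ dimensions. In particular, our results do not account for the experiments in [2], which use small relevant sets.

## 5 CONCLUSION AND FUTURE WORK

For admissible convex losses with binary relevance, monotonicity decides the worst-case embedding dimension. A monotone loss needs at most one dimension more than a perfect ranker. Any other loss can need $N^{1-\varepsilon}$ dimensions when a perfect ranker needs only a constant number. The softmax cross entropy passes from the first case to the second when lists contain a second relevant document, and every admissible loss is in the second case under a small rate of label noise.

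Three questions remain open. For a given $r$, our lower and upper bounds have exponents $1-O(r^{-1/4})$ and $1-1/r$, and the true exponent may depend on the loss. We do not know whether Theorem 3 extends to piecewise linear losses. Nor do we know whether a similar dichotomy holds when candidate lists are sampled uniformly from the corpus.
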